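# ONE EXCHANGE BOUNDS THE NUMBER OF MINIMUM FAITHFUL CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An additive model with $n$ components and minimum faithful cardinality $1\le k<n$ has at most $\binom{n-1}{k}$ minimum faithful circuits, and a patched ReLU model attains this number. The known proof of the upper bound uses the Erdős–Ko–Rado theorem in one range of parameters and a zero-sum theorem of Móricz and Nagy in the other. We give one elementary argument for the whole range. Fix a component whose signature is largest in a suitable order. An exchange of one signature for another shows that the minimum circuits containing this component are no more numerous than the unfaithful $k$-sets avoiding it. The only counting inequality needed is that binomial coefficients grow toward the middle of a row. We also attain the bound with a single hidden unit, which removes the original restriction on the number of patching sites.

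## 1 INTRODUCTION

A circuit explanation names a small set of components whose responses to interventions match those of the full network (Wang et al., 2023; Conmy et al., 2023). Several smallest sets may pass this test. Anonymous (2026) determined how many can do so when the components contribute additively and each intervention patches at most $r$ of $m$ sites. If there are $n$ components and the minimum faithful cardinality is $1\le k<n$, then

$$|\mathsf{MinFaith}_r|\le\binom{n-1}{k}.$$

For $0\le r<m$ and $n-1\le\binom{m}{r+1}$, that paper also gives a ReLU model with equality in which only the full mask remains faithful at order $r+1$.

The difficulty lies in the upper bound. Its proof passes to omitted components, deletes zero signatures, and then applies one of two extremal theorems according to the number of omissions. Both theorems return the same binomial coefficient. We ask whether a direct count explains it.

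Our proof reads $\binom{n-1}{k}$ as the number of $k$-sets that avoid one fixed component. Group the components into classes with equal signatures. A minimum circuit uses fewer than half of the members of some class. This lets us trade one signature for another, with the class of the largest signature on one side of the trade, so that there are enough sets of the new kind that avoid the fixed component. The resulting response error is nonzero and records which trade was made, so no set is counted twice.

The argument uses no induction, no auxiliary extremal theorem, and no comparison of $k$ with $n/2$. Zero signatures need no separate treatment. The complete proof is in Appendix A.2.

We also simplify the attaining model. One hidden unit replaces the original $n-1$, and the hypothesis $n-1\le\binom{m}{r+1}$ is no longer needed.

## 2 RELATED WORK

Méloux et al. (2025) exhibit multiple circuits in small networks, and Hadad et al. (2026) certify faithfulness and minimality of a proposed circuit. The sharp count, the framework of Section 3, and the formulation through signature sums are due to Anonymous (2026, Theorems 10 and 11 and Corollary 12). Our construction keeps that paper's threshold unit and its cancelling component.

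The original upper-bound proof counts the largest zero-sum subsets, of size $q$, among $N$ nonzero signatures. For $1\le q\le N/2$, these subsets pairwise intersect, and the theorem of Erdős et al. (1961) applies; it is proved there by the circle method of Katona (1972). For $q>N/2$, a generic rational projection reduces the problem to Móricz & Nagy (2026, Theorem 1.7). They argue by induction on an auxiliary extremal function, with separate steps near the middle layer. Huang (2026) determines the maximum number of zero-sum $q$-subsets for all $1<q<N$ through an antichain inequality and an optimization of binomial products. That result can replace the second theorem but not the first: the sequence $1,1,-1,-1$ has four zero-sum pairs, whereas $\binom{3}{1}=3$. Our exchange replaces both theorems, and it also reproves the Móricz–Nagy bound for $q>N/2$ (Remark 6).

Several ingredients have precedents. Keeping the sets on one side of a fixed element and mapping the others to unused sets is the plan of the Erdős–Ko–Rado proofs of Frankl & Füredi (2012) and Hurlbert & Kamat (2018). Those proofs rely on a shadow theorem and on shifting, respectively. Singling out a largest term is common in work on nonnegative sums, such as Alon et al. (2012). Our observation about a class that is less than half used is a form of the observation in Anonymous (2026) that two maximum omissions cannot be disjoint. Our contribution is the exchange rule and its decoding from the response error.

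## 3 INTERVENTION RESPONSES AND SIGNATURES

Write $[n]=\{1,\dots,n\}$. A patch is a vector $z\in[0,1]^m$, where $z_i$ interpolates between the corrupted and clean activations at site $i$. Its order is its number of nonzero coordinates, and $\mathcal Z_r$ is the set of patches of order at most $r$.

An additive model has bounded component responses $f_1,\dots,f_n:[0,1]^m\to\mathbb R$. A circuit, or mask, is a set $C\subseteq[n]$. We put

$$F_C=\sum_{j\in C}f_j\qquad\text{and}\qquad F_{\mathsf{Full}}=F_{[n]}.$$

A term that does not depend on the mask has no effect on any comparison below, so we omit it.

**Definition 1.** *Let $Q$ be a set of patches. A circuit $C$ is faithful on $Q$ if $F_C=F_{\mathsf{Full}}$ at every point of $Q$. It is minimum if no faithful circuit has fewer components, and inclusion-minimal if none of its proper subsets is faithful. The family of minimum faithful circuits for $Q=\mathcal Z_r$ is $\mathsf{MinFaith}_r$.*

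The signature $v_j$ of component $j$ is the restriction of $f_j$ to $Q$. Signatures lie in a real vector space, and

$$C\text{ is faithful on }Q\iff\sum_{j\in C}v_j=t,\qquad\text{where }t=\sum_{j=1}^n v_j.\tag{1}$$

The faithfulness error of $C$ on $Q$ is $\|F_C-F_{\mathsf{Full}}\|_{\infty,Q}=\sup_{z\in Q}|F_C(z)-F_{\mathsf{Full}}(z)|$.

## 4 CIRCUIT MULTIPLICITY

We begin with the attaining model and then show that no additive model has more minimum circuits.

**Theorem 2.** *Let $0\le r<m$ and $1\le k<n$. There is a feedforward ReLU model with $m$ scalar patching sites, one hidden unit, $n$ additive components, and $O(m+n)$ nonzero parameters such that:*

*(i) $|\mathsf{MinFaith}_r|=\binom{n-1}{k}$;*

*(ii) each circuit in $\mathsf{MinFaith}_r$ is inclusion-minimal and has size $k$;*

*(iii) these circuits have pairwise different responses on a binary patch of order $r+1$; and*

*(iv) $\min_{D\subsetneq[n]}\|F_D-F_{\mathsf{Full}}\|_{\infty,\mathcal Z_{r+1}}=1$, so only the full mask is faithful on $\mathcal Z_{r+1}$.*

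*Proof sketch.* Take a unit $h$ that vanishes on $\mathcal Z_r$ and reaches its maximum value $1$ at order $r+1$. Put $f_j=1+w_jh$ for $j<n$, and choose $f_n$ so that $F_{\mathsf{Full}}=k$. The minimum circuits are the $k$-subsets of $[n-1]$. Weights $w_j$ proportional to powers of two separate them. Appendix A.1 gives the full proof. □

**Theorem 3.** *Suppose that an additive model with $n$ components has minimum faithful cardinality $k$ on an arbitrary intervention domain $Q$, where $1\le k<n$. Then it has at most $\binom{n-1}{k}$ minimum faithful circuits on $Q$.*

*Proof sketch.* Order the signature space so that $t>0$. Let $a_0>\dots>a_\ell$ be the distinct signatures, with $v_n=a_0$, and consider a minimum circuit containing $n$. If it uses fewer than half of the copies of some $a_i$ with $i\ge1$, replace a copy of $a_0$ by a copy of $a_i$. Otherwise it uses fewer than half of the copies of $a_0$ and more than half of the copies of some $a_i$, and we make the opposite replacement. The new multiset has at least as many realizations avoiding $n$ as the old one has containing $n$. Its sum $t\mp(a_0-a_i)$ differs from $t$ and identifies the replacement. Appendix A.2 gives the full proof. □

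**Corollary 4.** *For all $0\le r<m$ and $1\le k<n$, the largest value of $|\mathsf{MinFaith}_r|$ among additive $n$-component models with minimum faithful cardinality $k$ is $\binom{n-1}{k}$. For $k=\lceil n/2\rceil$, this value is $2^{\,n-\frac12\log_2n+O(1)}$.*

For example, take the scalar signatures $-1,-1,-1,2,2$, so that $t=1$ and $k=2$. Three minimum circuits avoid component $5$, and three contain it. The exchange turns the multiset $\{-1,2\}$ into $\{-1,-1\}$. It thereby assigns the latter three circuits to the three unfaithful pairs in $[4]$, and the total is $\binom42=6$.

## 5 DISCUSSION AND CONCLUSION

The sharp bound follows from one exchange between classes of equal signatures. Minimality supplies a class that is less than half used, and the choice of a largest signature makes the exchange reversible. The proof uses only equation 1, so it also covers vector-valued responses and several inputs at once.

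Theorems 2 and 3 together contain the full extremal characterization of Anonymous (2026), including the transition at order $r+1$. The one-unit model has weights that span an exponential range. The original model has unit separation between minimum circuits, and Remark 5 verifies that model as well. The additional stability and query-complexity results of Anonymous (2026) concern that paper's own constructions, and we do not claim them for the one-unit model.

## REPRODUCIBILITY STATEMENT

Every result is proved in full in the appendix. No proof depends on a computation or on a theorem from the cited papers.

## AI USE STATEMENT

An AI system produced the proofs and the text.

## APPENDIX: PROOFS

## A PROOFS FOR SECTION 4

We verify the construction, prove the upper bound, and then combine the two.

### A.1 Proof of Theorem 2

*Proof.* Give each site corrupted activation $0$ and clean activation $1$, so that its patched value is $z_i$. Define

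$$h(z)=\mathrm{ReLU}(z_1+\dots+z_{r+1}-r),\qquad w_j=\frac{2^{j-1}}{2^k-1},$$

$$f_j=1+w_jh\quad(j<n),\qquad f_n=k-\sum_{j<n}f_j.$$

Each component is an affine function of $h$, so the model has $O(m+n)$ nonzero parameters, including the patching sites. We have $F_{\mathsf{Full}}=k$ and $0\le h\le1$. Moreover, $h=0$ on $\mathcal Z_r$, and $h(z^*)=1$ at the indicator vector $z^*$ of $[r+1]$.

Let $D\subsetneq[n]$. On $\mathcal Z_r$, the difference $F_D-F_{\mathsf{Full}}$ equals $|D|-n$ if $n\in D$, and $|D|-k$ if $n\notin D$. Thus the $k$-subsets of $[n-1]$ are faithful on $\mathcal Z_r$, and every other proper mask has error at least one there. Since $k<n$, this proves (i) and (ii).

For a $k$-subset $D$ of $[n-1]$, we have

$$F_D-F_{\mathsf{Full}}=w(D)\,h,\qquad\text{where }w(D)=\sum_{j\in D}w_j.$$

The numbers $w(D)$ are distinct by uniqueness of binary expansions, so evaluation at $z^*$ proves (iii). The error of $D$ on $\mathcal Z_{r+1}$ is $w(D)$, whose least value is $w([k])=1$. The other proper masks already have error at least one on $\mathcal Z_r\subseteq\mathcal Z_{r+1}$. This proves (iv). □

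**Remark 5.** If $n-1\le\binom m{r+1}$, choose distinct $(r+1)$-sets $H_1,\dots,H_{n-1}\subseteq[m]$ and replace $w_jh$ by $h_j(z)=\mathrm{ReLU}(\sum_{i\in H_j}z_i-r)$. This is the model of Anonymous (2026), with $O(m+(n-1)(r+1))$ parameters. The proof of (i) and (ii) is unchanged. On $\mathcal Z_{r+1}$, the unit $h_j$ is positive only at patches with support $H_j$, and it takes its maximum value $1$ at the indicator of $H_j$. Hence each minimum circuit has error exactly one on $\mathcal Z_{r+1}$, and any two differ by one at some such indicator. This gives (iii) and (iv).

### A.2 Proof of Theorem 3

*Proof.* Since $k\ge1$, the empty circuit is unfaithful, so $t\ne0$. Choose a basis of the span of $v_1,\dots,v_n$ that begins with $t$, and compare vectors lexicographically in this basis. This is a total order that respects addition, and $t>0$.

Let $a_0>a_1>\dots>a_\ell$ be the distinct signatures, with multiplicities $n_0,\dots,n_\ell$. Then $a_0>0$, because $t>0$. Relabel the components so that $v_n=a_0$. It suffices to prove

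$$\#\{\text{faithful }k\text{-sets containing }n\}\ \le\ \#\{\text{unfaithful }k\text{-sets avoiding }n\},\tag{2}$$

because adding the number of faithful $k$-sets avoiding $n$ to both sides gives the theorem.

The *profile* of a set is the vector $c=(c_0,\dots,c_\ell)$, where $c_i$ counts its components with signature $a_i$. Every integer vector with $0\le c_i\le n_i$ for all $i$ is a profile. The profile of a set determines its size and its signature sum. Let $e_0,\dots,e_\ell$ denote the unit vectors.

**The exchange.** Let $c$ be the profile of a faithful $k$-set containing $n$, so that $c_0\ge1$. Put $d_i=2c_i-n_i$. Then

$$d_i\le n_i,\qquad\sum_i d_ia_i=2t-t=t,\qquad\sum_i d_i=2k-n<k.$$

Some $d_i$ is negative, since otherwise $d$ would be the profile of a faithful set of size less than $k$. Define a new profile $c'$ of size $k$ as follows, always taking the least admissible $i$.

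- **(A)** If $d_i<0$ for some $i\ge1$, put $c'=c-e_0+e_i$.
- **(B)** Otherwise $d_0<0$ and $d_1,\dots,d_\ell\ge0$. Then $d_i>0$ for some $i\ge1$, or else $t=d_0a_0<0$. Put $c'=c+e_0-e_i$.

**There are enough new sets.** We claim that

$$\binom{n_0-1}{c_0-1}\prod_{j=1}^{\ell}\binom{n_j}{c_j}\ \le\ \binom{n_0-1}{c'_0}\prod_{j=1}^{\ell}\binom{n_j}{c'_j}.\tag{3}$$

The left side counts the sets of profile $c$ that contain $n$. The right side counts the sets of profile $c'$ that avoid $n$.

We compare the factors, using that $\binom Nx\le\binom Ny$ whenever $y$ is at least as close to $N/2$ as $x$ is. Within the products, only the factor $j=i$ changes. In both cases $c_i$ lies at distance at least $1/2$ from $n_i/2$ and moves one step toward it, so this factor does not decrease. In case (A), the leading factors are equal. In case (B), $d_0<0$ gives $(c_0-1)+(c_0+1)\le n_0-1$, and hence $\binom{n_0-1}{c_0-1}\le\binom{n_0-1}{c_0+1}$. This proves inequality 3.

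**No set is used twice.** A set of profile $c'$ has signature sum

$$t-(a_0-a_i)\ \text{ in case (A)},\qquad t+(a_0-a_i)\ \text{ in case (B)}.$$

The differences $a_0-a_1,\dots,a_0-a_\ell$ are positive and distinct. Hence the set is unfaithful, and its sum determines both the case and the index $i$. Therefore $c'$ determines $c$.

Now sum inequality 3 over the profiles $c$ of faithful $k$-sets containing $n$. The left sides count all such sets. The right sides count disjoint families of unfaithful $k$-sets avoiding $n$. This proves inequality 2. □

**Remark 6.** The same argument proves the bound of Móricz & Nagy (2026) that the original proof imports: for $n/2<q<n$, a sequence of $n$ nonzero reals has at most $\binom{n-1}{q-1}$ zero-sum $q$-subsets. Their complements are the sets of size $k=n-q$ whose sum is the total $t$. Negate all terms if necessary so that $t\ge0$. Since the terms are nonzero, $a_0>0$. Some $d_i$ is negative because $\sum_i d_i=2k-n<0$. The rest of the proof applies unchanged and gives $\binom{n-1}{k}=\binom{n-1}{q-1}$.

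### A.3 Proof of Corollary 4

*Proof.* Theorem 3 with $Q=\mathcal Z_r$ gives the upper bound, and Theorem 2 attains it. For $k=\lceil n/2\rceil$, Stirling's formula gives

$$\binom{n-1}{k}=\frac{\lfloor n/2\rfloor}{n}\binom{n}{\lceil n/2\rceil}=\Theta\!\left(\frac{2^n}{\sqrt n}\right)=2^{\,n-\frac12\log_2n+O(1)}.$$

□
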